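\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\Nor}{Nor}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}

\title[Reconstruction of supports up to isotopy]{Reconstruction up to isotopy of supports that are manifolds with boundary of positive reach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A union of balls around the observations recovers the homotopy type of a support of positive reach. This does not tell a circle from an annulus or a M\"obius band. We recover the ambient isotopy type whenever the support is a compact topological manifold of positive reach, in any dimension and codimension. Its boundary may have corners and cusps. The estimator is a semialgebraic set built from the data and a lower bound on the reach. For every stationary ergodic sequence with such a support, it is almost surely correct from some time on. We bound the sample size for Markov chains whose transition density is bounded below. For a band of width $w$, with length and reach of order one and nearly uniform sampling, the bound has order $w^{-1/3}$, and this exponent is optimal. We also prove that the isotopy type is stable under Hausdorff perturbations within manifolds of the same dimension and the same reach bound.
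\end{abstract}

\maketitle

\section{Introduction}

Let $\X_n=\{X_1,\dots,X_n\}$ be the first observations of a stationary sequence whose law has an unknown compact support $M\subset\R^d$. For independent data on a closed submanifold, Niyogi, Smale and Weinberger \cite{NSW} showed that a union of balls around $\X_n$ has the homotopy type of $M$ with high probability. Their theorem has been extended to manifolds with boundary \cite{WW} and to sets of positive reach \cite{Kim}, where tight constants are known \cite{Att}. Recall that $M$ has \emph{reach} at least $\tau$ if each point at distance less than $\tau$ from $M$ has a unique nearest point in $M$. Such sets are called PR-sets. Kallel and Louhichi \cite{KL} obtained the homotopy type of a PR-set from dependent data. See also \cite{Gu} for homology and reflected Brownian paths.

The homotopy type does not record dimension, orientability, the boundary or knotting. Kallel and Louhichi point to this limitation: their techniques do not distinguish a circle from an annulus. Our goal is to recover $M$ up to \emph{ambient isotopy}. We write $A\approx B$ if a continuous family of homeomorphisms of $\R^d$, starting at the identity, carries $A$ onto $B$.

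Such reconstructions are known for closed smooth submanifolds \cite{BG,AL} and for smooth surfaces with boundary in $\R^3$ \cite{DLRW}. In higher dimensions, manifolds with boundary have been estimated in the Hausdorff distance $d_H$, assuming that the boundary is itself smooth with controlled reach \cite{AAL}. We know of no earlier isotopic reconstruction with boundary in general dimension and codimension, even in the smooth case. We will assume nothing about the boundary.

\begin{defi}\label{def}
A \emph{PR-manifold} of dimension $k\geq1$ is a compact PR-set $M\subset\R^d$ which is a topological $k$-manifold, with possibly empty boundary $\partial M$. Given a lower bound $\tau\in(0,\infty)$ on its reach, we put
\[
r=\eta_k\tau,\qquad v=v(M)=\tau^{-k}\inf_{x\in M}\HH^k\bigl(M\cap B(x,r/16)\bigr).
\]
Here $\HH^k$ is Hausdorff measure, $B(x,\cdot)$ is a closed ball, and $\eta_k\in(0,1/100)$ is the constant of Theorem \ref{frame}. By compactness, $v>0$.
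\end{defi}

Examples are convex bodies, smooth submanifolds with boundary or corners, and cusps such as $\{0\le x\le1,\ |y|\le x^2\}$. A thin band can have reach of order one although its boundary has very small reach. In that case $v$ is comparable to the width.

Section \ref{anchors} associates with a finite set $\X\subset\R^d$ and with $\tau$ a semialgebraic set $\widehat M(\X)$. The construction is given neither $k$ nor $v$. Below, $c_k$ and $C_k$ are positive constants that depend only on $k$, and in particular not on $d$. A subset of $M$ is \emph{$\epsilon$-dense} if every point of $M$ is within $\epsilon$ of it.

\begin{theorem}\label{main}
Let $M$ be a PR-manifold of dimension $k$ and reach at least $\tau$.
\begin{enumerate}
\item If a finite set $\X\subset M$ is $c_kv\tau$-dense, then $\widehat M(\X)\approx M$.
\item If $M'$ is a PR-manifold of dimension $k$ and reach at least $\tau$, and $d_H(M,M')\le c_kv(M)\tau$, then $M'\approx M$.
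\end{enumerate}
\end{theorem}

For $k\geq2$, the order $v\tau$ cannot be improved in general (Remark \ref{sharp}). By (2), the $k$-dimensional PR-manifolds in a fixed ball with reach at least $\tau$ and $v\geq v_0$ fall into finitely many isotopy classes.

As in \cite{KL}, we call $\X_n$ \emph{$(\epsilon,\alpha)$-dense} if $\PP(d_H(\X_n,M)\le\epsilon)\geq1-\alpha$.

\begin{theorem}\label{proba}
Let $(X_i)_{i\geq1}$ be a stationary sequence whose support $M$ is a PR-manifold of dimension $k$ and reach at least $\tau$. Let $\alpha\in(0,1)$.
\begin{enumerate}
\item If $\X_n$ is $(c_kv\tau,\alpha)$-dense, then $\PP(\widehat M(\X_n)\approx M)\geq1-\alpha$.
\item If the sequence is ergodic, then almost surely $\widehat M(\X_n)\approx M$ for all large $n$.
\item Suppose that for some $\kappa>0$, all $i$ and all Borel sets $A\subset M$,
\begin{equation}\label{minor}
\PP(X_i\in A\mid X_1,\dots,X_{i-1})\geq\kappa\,\HH^k(A).
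\end{equation}
Then $\PP(\widehat M(\X_n)\approx M)\geq1-\alpha$ as soon as
\[
n\geq n_0=\frac{C_k}{\kappa\tau^k}\;v^{-\frac k2-\frac1{k+1}}\,\log\frac{2}{\alpha\kappa\tau^kv}.
\]
\end{enumerate}
\end{theorem}

Part (1) turns any bound on the Hausdorff distance, such as those of \cite{KL} for mixing sequences, into a statement about isotopy. Condition \eqref{minor} holds for the Markov chains of \cite[Section 5]{KL} when the reference measure is $\HH^k$.

Part (3) can require far fewer points than (1). Consider a band of width $w$, with length and reach of order one, sampled nearly uniformly. A $w$-dense cloud needs at least of the order of $1/w$ points, whereas $n_0$ has order $w^{-1/3}$. The next theorem shows that this is the right exponent for the circle and the annulus.

\begin{theorem}\label{bands}
There are constants $\tau_0,c_0,C>0$ with the following property. For small $w>0$, consider the laws on $\R^3$ whose support has reach at least $\tau=\tau_0$ and is
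\begin{itemize}
\item[(a)] a smooth closed curve, with $v\geq c_0$ and density at least $c_0$ for $\HH^1$; or
\item[(b)] a smooth annulus, with $v\geq c_0w$ and density at least $c_0/w$ for $\HH^2$; or
\item[(c)] a smooth M\"obius band, with the same bounds as in (b).
\end{itemize}
Suppose that the observations are independent. If $n\geq Cw^{-1/3}\log(2/\alpha)$, then $\widehat M(\X_n)\approx M$ with probability at least $1-\alpha$ under each of these laws. If $n\le w^{-1/3+\delta}$ with $\delta>0$ fixed, then every test between two of the three families has worst-case error probability at least $1/2-o(1)$ as $w\to0$.
\end{theorem}

The main geometric fact is that the tangent planes of a PR-manifold form a Lipschitz field, with a constant that ignores cusps and thin necks (Proposition \ref{planes}). It is therefore enough to determine one tangent plane in each ball of radius comparable to $\tau$, and one cluster of $k+1$ observations can do this. The estimator is a union of balls intersected with a $k$-manifold fitted to these planes.

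The estimator is a thickening of $M$ at scale $r$, so it does not converge to $M$ in $d_H$. We do not compute the constants, and we do not claim that the exponent in $n_0$ is optimal for $k\geq3$. The assumption that $M$ is a manifold is discussed in Section \ref{nonman}.

\subsection{Contents}
Section \ref{recon} is deterministic. It proves the Lipschitz property and reconstructs $M$ from approximate tangent planes. Section \ref{anchors} extracts these planes from a point cloud and proves Theorem \ref{main}. Section \ref{appl} treats stationary sequences and the example of bands. Three proofs are deferred to Section \ref{proofs}.

\section{A reconstruction result up to isotopy}\label{recon}

We write $d_A$ for the distance to a set $A$, and $A^{\oplus s}=\{d_A\le s\}$. A linear subspace $E$ is identified with the orthogonal projection onto it, and $E^\perp=I-E$. Linear and multilinear maps carry operator norms. If $E$ and $F$ have the same dimension, then $\|E-F\|=\|F^\perp E\|$.

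\subsection{Positive reach}
Let $M$ have reach at least $\tau$, and let $\pi$ be the nearest point projection on $\{d_M<\tau\}$. We use the following results of Federer \cite[Theorems 4.8 and 4.18]{Fe}.
\begin{itemize}
\item The tangent cone $\Tan(M,x)$ is closed and convex. If $\Nor(M,x)$ is its polar cone, then $\pi^{-1}(x)=x+\{\xi\in\Nor(M,x):\|\xi\|<\tau\}$.
\item The map $\pi$ is $\tau/(\tau-s)$-Lipschitz on $M^{\oplus s}$ for $s<\tau$, and $d_M$ is $C^1$ on $\{0<d_M<\tau\}$.
\item A closed set $M$ has reach at least $\tau$ if and only if
\begin{equation}\label{fed}
\dist\bigl(y-x,\Tan(M,x)\bigr)\le\frac{\|y-x\|^2}{2\tau}\qquad(x,y\in M).
\end{equation}
\end{itemize}
Inequality \eqref{fed} says that $\langle\xi,y-x\rangle\le\|\xi\|\|y-x\|^2/2\tau$ for $\xi\in\Nor(M,x)$. Hence limits of normal vectors are normal. By polarity, tangent cones are \emph{lower semicontinuous}: if $x_i\to x$ and $u\in\Tan(M,x)$, then $\dist(u,\Tan(M,x_i))\to0$.

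The next two lemmas are essentially known \cite{Ly1,Ly2,RZ}. We include short proofs. From here to the end of Section \ref{recon}, $M$ is a PR-manifold of dimension $k$, and \emph{interior} means $M\setminus\partial M$.

\begin{lem}\label{cones}
At an interior point $x$, the cone $\Tan(M,x)$ is a $k$-dimensional linear subspace $T_x$. At a boundary point it is not a linear subspace, and its dimension is at most $k$.
\end{lem}

\begin{proof}
Let $O=\{d_M<\tau\}$. The linear homotopy to $\pi$ retracts the pair $(O,O\setminus\pi^{-1}(x))$ onto $(M,M\setminus\{x\})$. Excising the complement of the open ball of radius $\tau$ around $x$ gives
\[
H_*(M,M\setminus\{x\})\cong H_*\bigl(\R^d,\R^d\setminus\Nor(M,x)\bigr).
\]
If $\Tan(M,x)$ is a subspace of dimension $j$, the right side is $\mathbb Z$, in degree $j$. Otherwise some normal vector $\xi$ has $-\xi\notin\Nor(M,x)$. The complement of $\Nor(M,x)$ is then star-shaped about $-\xi$, and the right side vanishes. On the other hand, the left side is $\mathbb Z$ in degree $k$ at interior points, and vanishes on $\partial M$. The bound on the dimension follows from lower semicontinuity, since the interior is dense.
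\end{proof}

\begin{lem}\label{local}
Each interior point $x$ has a neighborhood in $M$ on which $\|T_y-T_x\|\le4\|y-x\|/\tau$.
\end{lem}

\begin{proof}
Take $\tau=1$ and $x=0$. Lower semicontinuity makes $T_y$ continuous on the interior. By \eqref{fed}, chords near $x$ are then almost parallel to $T_x$. By invariance of domain, $M$ is near $x$ the graph of a function $f$ over a ball of $T_x$. At the point above $u$, the tangent space is the graph of a linear map $A(u)$, and $A(0)=0$.

Put $R(u,u')=f(u')-f(u)-A(u)(u'-u)$. Near $0$, \eqref{fed} gives $\|R(u,u')\|\le\frac23\|u'-u\|^2$. We apply this to the identity
\[
A(u)e=R(0,u+e)-R(0,u)-R(u,u+e),\qquad\|e\|=\|u\|.
\]
We get $\|A(u)\|\le4\|u\|$, and $\|T_y-T_x\|\le\|A(u)\|$ at the point $y$ above $u$.
\end{proof}

\subsection{Tangent planes up to the boundary}
Lemma \ref{local} controls $T_x$ along interior paths. A short path in $M$ may however run through cusps of $\partial M$, and a topological collar gives no control on lengths. We will push the path into the interior in stages.

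Define the \emph{rank} by $\rk(x)=\dim\Tan(M,x)$ on $\partial M$, and $\rk(x)=k+1$ on the interior. The sets $\{\rk>j\}$ are open in $M$, by lower semicontinuity.

\begin{lem}\label{push}
Let $x\in\partial M$, and let $u$ be a unit vector in the relative interior of $\Tan(M,x)$. There are a neighborhood $V$ of $x$ in $M$ and $t_0>0$ such that
\[
\rk\bigl(\pi(z+tu)\bigr)>\rk(x)\qquad(z\in V,\ 0<t<t_0).
\]
\end{lem}

\begin{proof}
Take $\tau=1$, and let $E$ be the span of $\Tan(M,x)$. We claim that $E\cap\Nor(M,z')=\{0\}$ for $z'=\pi(z+tu)$, when $z$ is near $x$ and $t>0$ is small.

Otherwise there are $z_i\to x$, $t_i\downarrow0$ and unit vectors $\xi_i\in E\cap\Nor(M,z_i')$ converging to some $\xi\in E\cap\Nor(M,x)$. The choice of $u$ gives $\langle\xi,u\rangle<0$. The vector $\zeta_i=z_i+t_iu-z_i'$ is normal at $z_i'$, and $\|z_i-z_i'\|\le2t_i$. Therefore
\[
\|\zeta_i\|^2=\langle\zeta_i,z_i-z_i'\rangle+t_i\langle\zeta_i,u\rangle
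\le\|\zeta_i\|\bigl(2t_i^2+t_i\dist(u,\Tan(M,z_i'))\bigr),
\]
so that $\|\zeta_i\|=o(t_i)$. Applying \eqref{fed} to $\xi_i$ gives
\[
2t_i^2\geq\langle\xi_i,z_i-z_i'\rangle=\langle\xi_i,\zeta_i\rangle-t_i\langle\xi_i,u\rangle .
\]
Dividing by $t_i$ and passing to the limit yields $\langle\xi,u\rangle\geq0$, a contradiction.

By the claim, the projection of $\Tan(M,z')$ on $E$ is a convex cone contained in no half-space of $E$. It is thus all of $E$. Either $\dim\Tan(M,z')>\dim E$, or $\Tan(M,z')$ is a linear subspace. In the second case $z'$ is interior, by Lemma \ref{cones}. In both cases $\rk(z')>\rk(x)$.
\end{proof}

\begin{pro}\label{planes}
The tangent planes extend to a field $(T_x)_{x\in M}$ of $k$-planes such that, for all $x,y\in M$,
\begin{equation}\label{lip}
\|T_x-T_y\|\le\frac{5\|x-y\|}\tau,\qquad\|T_x^\perp(y-x)\|\le\frac{\|y-x\|^2}{2\tau}.
\end{equation}
In particular $\Tan(M,x)\subset T_x$.
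\end{pro}

\begin{proof}
Take $\tau=1$. We first show that a rectifiable path $\gamma$ in $M$ can be moved into the interior, with arbitrarily small displacement and increase of length.

Let $j\le k$ be the least rank on $\gamma$. The points of $\gamma$ of rank $j$ form a compact set. Cover it by open sets $U_1,\dots,U_m$ with $\overline{U_i}\subset V_i$, where $V_i$ and a vector $u_i$ come from Lemma \ref{push} at a point of rank $j$. Choose Lipschitz functions $\chi_i:M\to[0,1]$ that are positive on $\overline{U_i}$ and vanish outside $V_i$. Apply to $\gamma$, in turn, the maps
\[
F_i(z)=\pi\bigl(z+t_i\chi_i(z)u_i\bigr).
\]
The map $F_i$ moves points by at most $2t_i$ and has Lipschitz constant $1+O(t_i)$.

Let $I_i=\gamma^{-1}(\overline{U_i})$, and let $I_0$ be the set of parameters sent outside $\bigcup U_i$. These sets are compact, and $\{\rk>j\}$ is open. So if $t_1,t_2,\dots$ are chosen successively small enough, the path has rank greater than $j$ on $I_0\cup\dots\cup I_i$ after step $i$. After step $m$ the least rank has increased. At most $k$ such rounds produce an interior path.

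Now let $x,y$ be interior points. If $\|x-y\|\geq1/5$, the first inequality in \eqref{lip} is trivial. Otherwise the image under $\pi$ of the segment $[x,y]$ is a path of length at most $\frac{10}9\|x-y\|$. Move it into the interior, integrate Lemma \ref{local} along the new path, and let the perturbation tend to zero. This gives $\|T_x-T_y\|\le\frac{40}9\|x-y\|$. The field therefore extends continuously to $M$, and both inequalities pass to the limit.
\end{proof}

\begin{remark}
The proposition fails for general PR-sets. In $\R^3$, the union of the cusps $\{0\le x\le1,\ |y|\le x^2,\ z=0\}$ and $\{-1\le x\le0,\ y=0,\ |z|\le x^2\}$ has positive reach. Its tangent plane jumps at the origin.
\end{remark}

\subsection{Reconstruction from approximate tangent planes}
Let $\eta>0$ and $r=\eta\tau$. A \emph{frame} is a finite set $S\subset\R^d$, with mutual distances at least $r/2$, together with $k$-dimensional subspaces $(E_s)_{s\in S}$. It \emph{fits} $M$ if $M\subset S^{\oplus r}$ and if for each $s\in S$ there is $x_s\in M$ with
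\[
\|s-x_s\|\le\eta r,\qquad\|E_s-T_{x_s}\|\le\eta .
\]
On $\{d_S<10r\}$, let $\varphi_s(y)$ be proportional to $(1-\|y-s\|^2/100r^2)_+^5$, with $\sum_s\varphi_s=1$. Let $Q(y)$ be the spectral projection of $\sum_s\varphi_s(y)E_s^\perp$ for the eigenvalues above $1/2$. Put
\begin{equation}\label{R}
G(y)=Q(y)\Bigl(y-\sum_s\varphi_s(y)s\Bigr),\qquad
\mathcal R=\{G=0\}\cap\bigcup_{s\in S}B(s,2r).
\end{equation}
The set $\mathcal R$ is semialgebraic. Zero sets of this kind were used for closed manifolds in \cite{FMN,CC}.

\begin{theorem}\label{frame}
There is $\eta_k\in(0,1/100)$, depending only on $k$, such that the following holds with $\eta=\eta_k$. If a frame fits a PR-manifold $M$ of dimension $k$ and reach at least $\tau$, then $\mathcal R\approx M$.
\end{theorem}

We need three results on topological manifolds.
\begin{itemize}
\item[(T1)] A continuous surjection with contractible fibers between closed manifolds of the same dimension is a uniform limit of homeomorphisms. This is a case of the cell-like approximation theorem. See \cite{Si}, and \cite{Qu} in dimension four. In dimension three it rests on \cite{Ar} and the Poincar\'e conjecture, proved by Perelman \cite{MT}.
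\item[(T2)] The homeomorphism group of a compact manifold is locally contractible \cite{EK}.
\item[(T3)] The boundary of a compact manifold has a collar \cite{Br}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{frame}]
Rescale so that $r=1$ and $\tau=1/\eta$. The constants in $O(\cdot)$ depend only on $k$, and $\eta$ is taken small.

\smallskip
\emph{Step 1: the zero set is a manifold.} Fix $x\in M$ and work in the open ball of radius $8$ around $x$, where $d_S<9$. By \eqref{lip}, the points $s$ that contribute there satisfy
\[
\|E_s-T_x\|=O(\eta),\qquad\|T_x^\perp(s-x)\|=O(\eta).
\]
Their projections on $T_x$ are $1/4$-separated, so there are $O(1)$ of them. Hence the $\varphi_s$ have bounded $C^3$ norms. The Riesz formula for spectral projections gives $\|Q-T_x^\perp\|_{C^3}=O(\eta)$, and then
\[
\|G-T_x^\perp(\,\cdot-x)\|_{C^3}=O(\eta).
\]
Since $T_x^\perp$ is injective on the range of $Q(y)$, the equations $G=0$ and $T_x^\perp G=0$ are equivalent. Consider the cylinder $\{\|T_x(y-x)\|<5,\ \|T_x^\perp(y-x)\|<5\}$. By the contraction principle, the solutions in this cylinder form the graph over its base of a function of $C^3$ norm $O(\eta)$.

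Thus $N=\{G=0\}\cap\{d_M<5\}$ is a $C^3$ submanifold of dimension $k$, and $\mathcal R=N\cap S^{\oplus2}$. On $B(x,2)$, the nearest point projection $p$ onto $N$ is defined. It is $O(\eta)$-close in $C^2$ to the affine projection onto $x+T_x$.

\smallskip
\emph{Step 2: moving $M$ into $N$.} On $M$, the map $p-\mathrm{id}$ has size $O(\eta)$. Its Lipschitz constant on $M$ is also $O(\eta)$. For points at distance at most $1$ this follows from Step 1 and \eqref{lip}, and for the others it follows from the bound on the size. Kirszbraun's theorem extends it to a $1/2$-Lipschitz map $g:\R^d\to\R^d$. The homeomorphisms $\mathrm{id}+tg$, $0\le t\le1$, show that $M\approx M^*:=p(M)$.

Let $x,y\in M$, and let $u$ be the point of $\Tan(M,x)$ nearest to $y-x$. Then $Dp(x)u\in\Tan(M^*,p(x))$, and
\[
\|p(y)-p(x)-Dp(x)u\|=O(\eta)\|y-x\|^2 .
\]
For $\|y-x\|\le1$, this follows from Taylor's formula and \eqref{fed}. For $\|y-x\|\geq1$, use \eqref{fed} together with $p(y)-p(x)=y-x+O(\eta)$ and $Dp(x)u=u+O(\eta)\|u\|$. By criterion \eqref{fed}, $M^*$ is a PR-manifold of reach at least $1/O(\eta)$.

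\smallskip
\emph{Step 3: a neighborhood of $M^*$ in $N$.} For $x\in M^*$, let $L_x$ be the tangent space of $N$ at $x$. It contains $\Tan(M^*,x)$, so
\[
\Nor(M^*,x)=C_x\oplus L_x^\perp
\]
for a closed convex cone $C_x\subset L_x$. By Lemma \ref{cones}, $C_x=\{0\}$ at interior points, and $C_x$ is not a linear subspace at boundary points. The compact set
\[
\Sigma=\{(x,\xi):x\in M^*,\ \xi\in C_x,\ \|\xi\|=1\}
\]
therefore maps onto $\partial M^*$ by $f(x,\xi)=x$. Each fiber of $f$ contracts along great circles to a unit vector $\xi\in C_x$ with $-\xi\notin C_x$.

Within distance $4$ of $x$, the manifold $N$ is a graph over $x+L_x$, of $C^2$ norm $O(\eta)$. For $\sigma=(x,\xi)\in\Sigma$ and $0\le t\le3$, let $\Theta(\sigma,t)$ be the point of this graph above $x+t\xi$. The vector $\Theta(\sigma,t)-x$ lies in $\Nor(M^*,x)$. So $x$ is the point of $M^*$ nearest to $\Theta(\sigma,t)$, and $t\xi=L_x(\Theta(\sigma,t)-x)$. It follows that the continuous map $\Theta$ is injective and avoids $M^*$ for $t>0$, while $\Theta(\cdot,0)=f$. The same formulas show that its image contains every $y\in N$ with $0<d_{M^*}(y)\le3$.

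Along each ray $t\mapsto\Theta(\sigma,t)$, the function $d_{M^*}$ has derivative $1+O(\eta)$. Hence $N\cap\{d_{M^*}=1\}$ is a compact $C^1$ hypersurface of $N$, which each ray meets exactly once. Consequently $\Sigma$ is a closed $(k-1)$-manifold.

\smallskip
\emph{Step 4: the shape of $\mathcal R$.} We have $d_S\le1+O(\eta)$ on $M^*$, and
\[
t-O(\eta)\le d_S(\Theta(\sigma,t))\le t+1+O(\eta).
\]
Only points $s\in S\cap B(x,8)$ can be nearest to a point of the ray of $\sigma=(x,\xi)$. They lie within $O(\eta)$ of $M^*$, so \eqref{fed} for $M^*$ gives $\langle\xi,s-x\rangle\le O(\eta)$. Thus
\[
\tfrac12\,\partial_t\|\Theta(\sigma,t)-s\|^2=t-\langle\xi,s-x\rangle+O(\eta)>0\qquad(\tfrac12\le t\le3).
\]
So $d_S$ is strictly increasing on this part of each ray. There is then a continuous function $t_*:\Sigma\to(1/2,3)$ with
\[
\mathcal R=M^*\cup\{\Theta(\sigma,t):t\le t_*(\sigma)\}.
\]
If $\partial M$ is empty, then $\mathcal R=M^*$ and we are done. Otherwise $\Theta(\Sigma\times(0,3))$ is open in $N$, by invariance of domain. Sliding along the rays gives a compactly supported isotopy of $N$ that carries $\mathcal R$ onto $W=M^*\cup\Theta(\Sigma\times[0,1])$.

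\smallskip
\emph{Step 5: $W$ is $M^*$ with a collar attached.} By (T1), $f$ is a uniform limit of homeomorphisms $f_i:\Sigma\to\partial M^*$. The maps $f_{i+1}f_i^{-1}$ tend to the identity. By (T2), for large $i$ they are joined to the identity by isotopies whose size tends to zero. Concatenating these gives a continuous family of homeomorphisms $h_t:\Sigma\to\partial M^*$, $0<t\le3$, which converges uniformly to $h_0=f$ as $t\to0$.

The maps $(\sigma,t)\mapsto(h_t(\sigma),t)$ and $\Theta$ identify the same points of $\Sigma\times[0,3]$. So $(h_t(\sigma),t)\mapsto\Theta(\sigma,t)$ is an embedding of $\partial M^*\times[0,3]$ in $N$. By (T3), it extends to an embedding of $\partial M^*\times[-1,3]$, in which $M^*$ corresponds to $t\le0$ and $W$ to $t\le1$. The image of $\partial M^*\times(-1,3)$ is open in $N$. Sliding the coordinate $t$ gives a compactly supported isotopy of $N$ that carries $W$ onto $M^*$.

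\smallskip
\emph{Step 6: extension to $\R^d$.} Let $H_t$ be a compactly supported isotopy of $N$. It lifts to a continuous family $\widetilde H_t$ of fiberwise isometries of the normal bundle, equal to the identity at $t=0$ and outside the support. To see this, subdivide time and use the isometric part of the orthogonal projection between nearby normal spaces. In a tube of small radius $\epsilon$ over a neighborhood of the support, set
\[
(y,\zeta)\mapsto\widetilde H_{t(1-\|\zeta\|/\epsilon)}(y,\zeta),
\]
and extend by the identity. This is an isotopy of $\R^d$ that restricts to $H_t$. Applied to Steps 4 and 5, it gives $\mathcal R\approx W\approx M^*\approx M$.
\end{proof}

\section{Anchors and upper bounds for the sampling density}\label{anchors}

We now obtain a frame from the data. The second inequality in \eqref{lip} says that the inversion centered at $x$ sends $M\setminus\{x\}$ into a neighborhood of $T_x$ of fixed width. Large inverted vectors must therefore point along $T_x$. This is a variant of the classical use of thick simplices to approximate tangent spaces \cite{BG}. We write $s_{\min}$ for the least singular value.

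\begin{defi}
Let $\X\subset\R^d$ be finite and $1\le j\le d$. A point $x\in\X$ is a \emph{$j$-anchor} if there are $y_1,\dots,y_j\in\X\setminus\{x\}$ such that the $d\times j$ matrix
\[
U=\Bigl(\tau\,\frac{y_i-x}{\|y_i-x\|^2}\Bigr)_{1\le i\le j}
\]
satisfies $s_{\min}(U)\geq\sqrt j/\eta_j$. We attach to $x$ the range $E_x$ of one such matrix.

Let $\hat k$ be the largest $j$ for which there is a $j$-anchor. Let $S$ be a maximal set of $\hat k$-anchors with mutual distances at least $\eta_{\hat k}\tau/2$. Then $\widehat M(\X)$ is the set \eqref{R} built from the frame $(S,(E_s))$, with $\eta=\eta_{\hat k}$. All choices are made in lexicographic order. If there is no anchor, we put $\widehat M(\X)=\X$.
\end{defi}

In the rest of this section, $M$ is a PR-manifold of dimension $k$. We rescale so that $\tau=1$, and write $\eta=\eta_k=r$.

\begin{pro}\label{enough}
If $\X\subset M$ and the $k$-anchors of $\X$ are $r/2$-dense in $M$, then $\widehat M(\X)\approx M$.
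\end{pro}

\begin{proof}
At a $j$-anchor, \eqref{lip} gives $\|T_x^\perp U\|\le\sqrt j/2$. Hence $\|T_x^\perp E_x\|\le\eta_j/2<1$, which forces $j\le k$. So $\hat k=k$, and $\|E_s-T_s\|\le\eta$ for $s\in S$. By maximality, $S$ is $r$-dense. The frame fits $M$, and Theorem \ref{frame} applies.
\end{proof}

Put $K=18k^{3/2}/\eta$. We call a tuple $(y_0,\dots,y_k)$ of points of $M$ \emph{$\ell$-fat} if
\[
\|y_i-y_0\|\le2\sqrt k\,\ell\quad\text{for all }i,\qquad
s_{\min}(y_1-y_0,\dots,y_k-y_0)\geq K\ell^2 .
\]
The next proposition provides many such tuples at the scale $\sqrt v$. Its proof is in Section \ref{proofs}.

\begin{pro}\label{cells}
There are $c_1,c_2,L>0$, depending only on $k$, such that $\ell=c_1\sqrt v$ is at most $r/(64\sqrt k)$ and the following holds for each $x\in M$. The projection on $T_x$ is injective on $M\cap B(x,r/8)$. Its image contains at least $c_2v/\ell^{k+1}$ disjoint Borel sets, called cells, of Lebesgue measure $L\ell^{k+1}$. In each cell, $k+1$ independent uniform points are the projections of an $\ell$-fat tuple with probability at least $c_2$.
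\end{pro}

\begin{proof}[Proof of Theorem \ref{main}]
Take $c_k=c_1^2$, so that $c_kv=\ell^2$. By Proposition \ref{cells}, each set $M\cap B(x,r/8)$ with $x\in M$ contains an $\ell$-fat tuple $(y_i)$. Suppose that $\|y_i'-y_i\|\le\ell^2$ for all $i$. Then
\begin{equation}\label{pert}
\|y_i'-y_0'\|\le3\sqrt k\,\ell,\qquad s_{\min}(y_1'-y_0',\dots,y_k'-y_0')\geq K\ell^2/2 .
\end{equation}

(1) Choose the $y_i'$ in $\X$. By \eqref{pert}, the matrix $U$ at $y_0'$ has $s_{\min}(U)\geq K/18k=\sqrt k/\eta$. So $y_0'$ is a $k$-anchor, and it lies within $r/4$ of $x$. We conclude by Proposition \ref{enough}.

(2) Let $S$ be a maximal $r/2$-separated set of first points of $\ell$-fat tuples of $M$. For $s=y_0\in S$, let $E_s$ be the span of the vectors $y_i-y_0$. Since $r/2+r/8+\ell^2\le r$, we have $M'\subset S^{\oplus r}$. Choose the $y_i'$ in $M'$, and let $T'$ be the plane of $M'$ at $y_0'$. By \eqref{lip} and \eqref{pert},
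\[
\|T'^\perp(y_i-y_0)\|\le\tfrac92k\ell^2+2\ell^2\le7k\ell^2 .
\]
Hence $\|E_s-T'\|\le7k^{3/2}/K\le\eta$. Also $\|s-y_0'\|\le\ell^2\le\eta r$. So the frame fits $M'$, and by the same argument it fits $M$. Theorem \ref{frame} gives $M\approx\mathcal R\approx M'$.
\end{proof}

\section{Application to stationary sequences and Markov chains}\label{appl}

\subsection{Proof of Theorem \ref{proba}}
Part (1) follows from Theorem \ref{main}. For (2), cover $M$ by finitely many balls of radius $c_kv\tau/2$ centered on $M$. Each has positive probability, so the ergodic theorem shows that all of them are almost surely visited. From then on, Theorem \ref{main} applies.

We prove (3) with $\tau=1$. Here $c>0$ denotes constants depending only on $k$. By \eqref{minor}, the sequence can be generated as follows. At each step, an independent coin succeeds with probability $\kappa\HH^k(M)\le1$, and on success $X_i$ is a fresh uniform point of $M$. We use only these points.

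Fix $x\in M$. Let $F_x$ be the event that they contain no $\ell$-fat tuple in $B(x,r/8)$. Its probability decreases with the number of steps. It is thus at most twice its probability after a Poisson number of steps of mean $n/2$. In that case the points form a Poisson process of intensity $\lambda\HH^k|_M$, with $\lambda=\kappa n/2$. Projection does not increase $\HH^k$. So the projected points contain a Poisson process of Lebesgue intensity $\lambda$ on the cells of Proposition \ref{cells}.

First let $\lambda=\lambda_0:=v^{-k/2-1/(k+1)}$. A cell has measure $m=L\ell^{k+1}$, of order $v^{(k+1)/2}$, so $\lambda_0m$ is bounded. The cells independently yield a fat tuple, each with probability at least $c(\lambda_0m)^{k+1}$. The sum of these probabilities is at least
\[
c\,\frac vm\,(\lambda_0m)^{k+1}\geq c\,v\,\lambda_0^{k+1}v^{k(k+1)/2}=c .
\]
Hence no cell succeeds with probability at most $e^{-c}$. Superposing $\lfloor\lambda/\lambda_0\rfloor$ independent copies gives, in the original model,
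\[
\PP(F_x)\le2\exp\bigl(-c\lfloor\kappa n/2\lambda_0\rfloor\bigr).
\]

Take a maximal subset of $M$ with mutual distances greater than $r/8$. The balls of radius $r/16$ around its points are disjoint, so it has at most $1/(\kappa v)$ points. If $n\geq n_0$ and $C_k$ is large enough, then with probability at least $1-\alpha$ none of the corresponding events $F_x$ occurs. The first point of a fat tuple of observations is a $k$-anchor. The $k$-anchors are then $r/4$-dense, and Proposition \ref{enough} applies. \qed

\subsection{The circle, the annulus and the M\"obius band}\label{ex}
For $t\in\R/2\pi\mathbb Z$ and $y\in\R^2$ with $\|y\|\le1/2$, put
\[
\Psi(t,y)=\bigl((1+y_1)\cos t,\ (1+y_1)\sin t,\ y_2\bigr).
\]
Let $f:\R/2\pi\mathbb Z\to\R^2$ be smooth with $\|f\|_{C^2}\le1/10$, and let $w\le1/10$. Consider
\begin{equation}\label{model}
X=\Psi\bigl(t,f(t)+z\nu(t)\bigr),
\end{equation}
where $t$ and $z$ are independent and uniform on $[0,2\pi)$ and $[-w,w]$. The support of $X$ is a closed curve if $\nu=0$, an annulus if $\nu=(1,0)$, and a M\"obius band if $\nu(t)=(\cos\frac t2,\sin\frac t2)$.

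Each support is the image of a circle or a flat strip under a map with uniformly bounded bi-Lipschitz constant and second derivatives. By \eqref{fed}, its reach is at least an absolute constant $\tau_0$. For the bands, $v$ has order $w$ and the density has order $1/w$. For the curves, both have order one. So, for small $c_0$, these laws belong to the families (a), (b) and (c) of Theorem \ref{bands}.

The first assertion of that theorem is Theorem \ref{proba}(3). Indeed, for $k=2$ we have $\kappa^{-1}v^{-4/3}=O(w^{-1/3})$, and $\kappa v\geq c_0^2$. The second assertion is proved in Section \ref{proofs}, by choosing $f$ at random.

\begin{remark}\label{sharp}
For $f=0$, the unit circle is $w$-dense in both the annulus and the M\"obius band. Hence the order $v\tau$ in both parts of Theorem \ref{main} is optimal for $k=2$, and no other estimator does better in part (1). Products with a cube give the same conclusion for every $k\geq2$ and $d\geq k+1$.
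\end{remark}

\subsection{PR-sets that are not assumed to be manifolds}\label{nonman}
For Markov chains, \cite{KL} assumes that balls of radius $\epsilon$ have reference measure at least $a\epsilon^b$. When that measure is $\HH^k$ and $b<k+1$, our manifold hypothesis follows.

\begin{pro}\label{standard}
Let $k\geq1$, and let $M$ be a compact PR-set with $\HH^k(M)<\infty$. Suppose that $\HH^k(M\cap B(x,\epsilon))\geq a\epsilon^b$ for all $x\in M$ and all small $\epsilon$, where $a>0$ and $b<k+1$. Then $M$ is a PR-manifold of dimension $k$.
\end{pro}

The bound on $b$ is sharp for $k\geq2$. Consider the sets
\[
M_\delta=\{(u,z)\in\R^{k-1}\times\R:\ \|u\|\le1,\ |z|\le\delta+\|u\|^2\},\qquad0\le\delta\le1 .
\]
They have reach at least $1/2$, by \eqref{fed}, and satisfy the volume bound with $b=k+1$ and a common $a$. For $\delta>0$ they are topological balls, whereas $M_0$ is not a manifold. Their uniform laws converge in total variation as $\delta\to0$. So at $b=k+1$, no sample size depending only on $a$, $b$, $\tau$ and $\kappa$ determines the homeomorphism type of a general PR-set.

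\section{Deferred proofs}\label{proofs}

\subsection{Proof of Proposition \ref{cells}}
Put $\rho=r/16$, and let $\Pi$ be the projection on $T_x$. By \eqref{lip},
\[
\|T_x^\perp(y-y')\|\le12\rho\|y-y'\|\le\tfrac1{10}\|y-y'\|\qquad(y,y'\in M\cap B(x,2\rho)).
\]
So $\Pi$ has a $2$-Lipschitz inverse on $D=\Pi(M\cap B(x,2\rho))$. The set $D_0=\Pi(M\cap B(x,\rho))$ has Lebesgue measure $|D_0|\geq2^{-k}v$. In particular $v\le1$. Put $L=4k^{k/2}K$, and take $c_1$ so small that $\ell\le\rho/(4\sqrt k)$ and $L\ell\le1$. Tile $T_x$ by closed cubes of side $\ell$.

\smallskip
\emph{Few cubes meet the boundary.} Let $Z=\partial M\cap B(x,2\rho)$. At $y\in Z$, the tangent cone is a proper convex subcone of $T_y$. So $T_y$ contains a unit normal vector $\xi_y$. This vector is within $1/5$ of some $e$ in a fixed finite net of the unit sphere of $T_x$, whose size depends only on $k$. If $y,y'\in Z$ have the same $e$, then \eqref{fed} at both points gives $|\langle e,y-y'\rangle|\le\frac14\|y-y'\|$. On each such class, the projection on the $(k-1)$-plane $T_x\cap e^\perp$ has a $2$-Lipschitz inverse. Hence $\Pi(Z)$ meets at most $C\ell^{1-k}$ cubes, where $C$ depends only on $k$.

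\smallskip
\emph{The cells.} Let $q$ be a cube that meets $D_0$ but not $\Pi(Z)$. The points of $q\cap D$ come from interior points of $M$ in $B(x,3\rho/2)$. By invariance of domain, $q\cap D$ is open in $q$. It is also closed, so $q\subset D$.

It follows that the cubes meeting $D_0$ with $|q\cap D|<L\ell^{k+1}$ all meet $\Pi(Z)$. Together they contain a part of $D$ of measure at most $CL\ell^2$, which is at most $2^{-k-1}v$ for small $c_1$. The other cubes therefore contain a part of $D$ of measure at least $2^{-k-1}v$. In each of them, cut from $q\cap D$ as many disjoint sets of measure $L\ell^{k+1}$ as possible, avoiding $\partial q$. This uses at least half of $q\cap D$. We obtain at least $2^{-k-2}v/(L\ell^{k+1})$ cells.

\smallskip
\emph{Fat tuples in a cell.} We use a sample compression argument. Call $(u_0,\dots,u_k)$ \emph{thin} if $s_{\min}(u_1-u_0,\dots,u_k-u_0)<K\ell^2$. In that case the set
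\[
\Bigl\{u_0+\sum_i\lambda_i(u_i-u_0):|\lambda_i|\le1\Bigr\}
\]
lies in a slab of half-width $\sqrt kK\ell^2$. Such a slab meets a cube in measure at most $2k^{k/2}K\ell^{k+1}$, which is half the measure of a cell.

Draw $J$ independent uniform points in a cell, and select the tuple that maximizes $|\det(u_i-u_0)|$. By Cramer's rule, all $J$ points lie in the set displayed above. A union bound shows that the selected tuple is thin with probability at most $J^{k+1}2^{-(J-k-1)}$. This is at most $1/2$ for a suitable $J=J(k)$. By symmetry, a given tuple fails to be thin with probability at least $J^{-k-1}/2$. Its lift to $M$ is then $\ell$-fat, because lifting at most doubles distances and does not decrease $s_{\min}$. \qed

\subsection{Proof of the lower bound in Theorem \ref{bands}}
We use Le Cam's method with mixtures. The random function $f$ will absorb the displacements $z_i\nu(t_i)$ in \eqref{model}. Priors that play a similar role appear in variance estimation under random design \cite{SGWH}.

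We may assume that $\delta<1/3$ and $n=\lfloor w^{-1/3+\delta}\rfloor$. Constants may now depend on $\delta$. Put $h=2\pi/\lceil n^{1+\delta}\rceil$, and fix an integer $J>1/\delta$. Choose a smooth function $\psi$, supported in $[-1,1]$, with $\sum_{m\in\mathbb Z}\psi(\cdot-m)=1$. On the circle, let
\[
f(t)=\beta h^2\sum_m\psi(t/h-m)\,P_m(t/h-m).
\]
The $P_m$ are indexed modulo $2\pi/h$. They are $\R^2$-valued polynomials of degree less than $J$, with independent coefficients uniform on $[-1,1]$. We choose $\beta=\beta(J)>0$ so that $\|f\|_{C^2}\le1/10$ always holds.

Let $\PP_\nu$ be the law of $n$ observations from \eqref{model}, averaged over $f$. It suffices to show that $\PP_\nu$ is within $o(1)$ of $\PP_0$ in total variation, for both nonzero choices of $\nu$.

Let $\Omega$ be the event that each window $[(m-1)h,(m+1)h]$ contains at most $J$ of the $t_i$, and that $|t_i-t_j|\geq n^{-3}$ for $i\neq j$. Distances are taken on the circle. Then
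\[
\PP(\Omega^c)\le Ch^{-1}(nh)^{J+1}+Cn^{-1}=o(1).
\]
Fix $(t_i,z_i)_{i\le n}$ in $\Omega$. Let $R_m$ be the Lagrange polynomial with
\[
\beta h^2R_m(t_i/h-m)=z_i\nu(t_i)
\]
for the $t_i$ in the $m$-th window, and let $R_m=0$ if that window is empty. Replacing each $P_m$ by $P_m+R_m$ changes $f(t_i)$ into $f(t_i)+z_i\nu(t_i)$ for every $i$.

Translating the uniform law on a cube of side $2$ changes it, in total variation, by at most the $\ell^1$ norm of the translation. Each $t_i$ lies almost surely in two windows. By Lagrange's formula, the two conditional laws of the data are therefore at distance at most
\[
\frac{Cw}{h^2}\sum_{i=1}^n\prod_{j\neq i}\max\Bigl(1,\frac{2h}{|t_i-t_j|}\Bigr).
\]
Given $t_i$, the factors are independent. On $\{|t_i-t_j|\geq n^{-3}\}$, each has integral at most $1+Ch\log n$. Since $nh\log n\to0$, each product has bounded expectation on $\Omega$. We conclude that
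\[
\|\PP_\nu-\PP_0\|_{TV}\le o(1)+\frac{Cwn}{h^2}\le o(1)+Cwn^{3+2\delta}=o(1),
\]
because $(1/3-\delta)(3+2\delta)<1$. \qed

\subsection{Proof of Proposition \ref{standard}}
Take $\tau=1$. Constants may depend on $d$. The tangent cones of a PR-set have dimension at most that of the set \cite[Remark 4.15]{Fe}. So each of them lies in a $k$-plane. Sort the points of $M$ into finitely many classes according to the approximate direction of this plane. By \eqref{fed}, the part of each class in a small ball is a Lipschitz graph. Hence small balls of radius $s$ meet $M$ in measure at most $Cs^k$.

Suppose that $\dim\Tan(M,x)<k$. By \eqref{fed}, the set $M\cap B(x,\epsilon)$ lies within $\epsilon^2$ of a $(k-1)$-plane. It is covered by $C\epsilon^{1-k}$ balls of radius $2\epsilon^2$, so its measure is at most $C\epsilon^{k+1}$. This contradicts $b<k+1$.

All tangent cones thus have dimension $k$. The conclusion is then essentially contained in \cite{Ly2,RZ}, and we recall the argument. The spans of the cones vary continuously. So the projection $\Pi$ on the span of $\Tan(M,x)$ is bi-Lipschitz on a compact neighborhood of $x$ in $M$. Let $D$ be its image.

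Choose a closed $k$-ball $B_0$ in the relative interior of $\Tan(M,x)$. By lower semicontinuity and convexity, $B_0\subset\Tan(D,u)$ for all $u\in D$ near $\Pi x$. Nagumo's theorem \cite[Chapter 4]{AC} states that a closed set is locally forward invariant under a Lipschitz vector field that lies in its tangent cones. Hence $u+tB_0\subset D$ for all $u\in D$ near $\Pi x$ and all small $t>0$. Near $\Pi x$, the set $D$ is therefore a full neighborhood or the epigraph of a Lipschitz function. So $M$ is a $k$-manifold with boundary. \qed

\end{document}
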